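# Steepest descent with an Armijo line search can attain the optimal complexity exponent 7/4

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper introduces `SLS`, a deterministic line search for the steepest descent direction. It is Armijo backtracking in which the first trial step is read, with rescaling and restarts, from one fixed sequence. Every iteration decreases the objective, gradients are computed only at accepted points, and no constant of the problem has to be known. For possibly nonconvex functions that are bounded below and have a Lipschitz continuous gradient and Hessian, steepest descent with `SLS` reaches a gradient of Euclidean norm at most $\varepsilon$ after $\mathcal O(\varepsilon^{-7/4}\log^9\varepsilon^{-1})$ function and gradient evaluations, independently of the dimension. By a known lower bound, no deterministic first-order method has a smaller dimension-independent exponent. Bounds are also proved for Hölder continuous Hessians, and for Lipschitz continuous Hessians under the Polyak–Łojasiewicz condition.

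**Keywords** Unconstrained optimization · steepest descent · gradient-free line search · complexity

*AMS Subject Classification: primary 90C30, secondary 90C60.*

## 1 Introduction

The oldest method for the unconstrained optimization problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

moves along the negative gradient $-g(x)$, with a step size found by a line search. We ask how much the line search alone can do for its complexity, that is, for the number of evaluations needed to reach $\|g(x)\|\le\varepsilon$.

For functions that are bounded below and have a Lipschitz continuous gradient, the line searches of Armijo [3] and Goldstein [8] give the complexity $\mathcal O(\varepsilon^{-2})$; see Cartis et al. [7]. Neumaier & Kimiaei [14] obtained the same bound for their line search `CLS`, which uses only function values at trial points and is efficient in the sense of Warth & Werner [15]. On this class the exponent 2 cannot be improved, either for steepest descent (Cartis et al. [6]) or, in high dimension, for any other method (Carmon et al. [5]).

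If the Hessian is Lipschitz continuous as well, the optimal exponent is $7/4$. It was attained up to logarithmic factors by Carmon et al. [4] and Jin et al. [9], and without them by Li & Lin [11]. Marumo & Takeda [13] gave a parameter-free method, with exponent $(4+3\nu)/(2+2\nu)$ for $\nu$-Hölder continuous Hessians. Zhou [20] proved the matching lower bound: for fixed bounds on the two Lipschitz constants and on $f(x^0)-\inf f$, every deterministic method using function values and gradients needs $\Omega(\varepsilon^{-7/4})$ evaluations on some function in sufficiently high dimension.

The methods in [4,9,11,13] all use momentum. Steepest descent with a traditional line search gains nothing from the extra smoothness. Indeed, let $\chi$ be smooth and convex, with $\chi(t)=-t$ for $t\le1$ and $\chi$ constant for $t\ge2$. Minimize $\chi(\varepsilon u)+v^2$, starting at $(0,\varepsilon/2)$. For $\lfloor\varepsilon^{-2}\rfloor$ iterations the gradient is $(-\varepsilon,\pm\varepsilon)$, and the unit step is the exact minimizer along the ray and satisfies the descent condition of `CLS`. On the same example, any rule with step sizes bounded independently of $\varepsilon$ needs $\Omega(\varepsilon^{-2})$ iterations to bring the gradient norm below $\varepsilon$.

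Acceleration by step sizes alone has mainly been studied for convex problems. For convex quadratics, Young [17] used reciprocals of Chebyshev nodes. Lebedev & Finogenov [10] ordered them stably, and Agarwal et al. [1] bounded the partial products of this ordering. For smooth convex functions, the silver steps of Altschuler & Parrilo [2] give a partial acceleration; see [19,21,22] for anytime and adaptive methods. Silver steps may increase $f$, and no predetermined schedule reaches the rate of momentum methods on that class (Ye & Liu [16]).

**What is new.** For nonconvex functions with Lipschitz continuous gradient and Hessian, a line search can replace momentum, up to logarithmic factors. We know of no earlier step size rule, monotone or not, that gives steepest descent a dimension-independent exponent below 2 on this class. Our **scheduled line search** `SLS` has the following features:

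- Every step is a positive multiple of $-g(x)$, satisfies the Armijo condition, and is efficient in the sense of [15]. An iteration costs one gradient and, apart from a start-up term, at most two function values on average (Theorem 2).
- With a Lipschitz continuous gradient, the complexity is $\mathcal O(\varepsilon^{-2})$. If the Hessian is also $\nu$-Hölder continuous, it is $\mathcal O(\varepsilon^{-(4+3\nu)/(2+2\nu)})$ up to logarithmic factors (Theorem 4).
- If the Hessian is Lipschitz continuous and the Polyak–Łojasiewicz condition holds with condition number $\kappa$, the coefficient of $\log\varepsilon^{-1}$ is $\sqrt\kappa$, up to powers of $\log\kappa$ (Theorem 4). Without a condition on the Hessian, order $\kappa$ is necessary (Yue et al. [18]).
- The same algorithm has all these properties. It is not given $\varepsilon$, $\nu$, $\kappa$, or any Lipschitz or Hölder constant.

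We use three known ideas: the recursive factorization of Chebyshev polynomials [10,1], the comparison with a frozen Hessian while the iterates stay in a small ball [9,11], and the estimation of the Lipschitz constant from consecutive gradients, as for example in [12]. The main new ingredient is a trial sequence with short damping blocks inserted on every scale. Its partial sums still grow quadratically, but it is stable enough for its long steps to pass the Armijo test on nonquadratic functions.

## 2 A scheduled line search

The norm $\|\cdot\|$ is Euclidean, and logarithms have base 2. We assume throughout:

**(L)** The function $f$ is continuously differentiable on $\mathbb R^n$, $\underline f:=\inf f$ is finite, and
$$\|g(x)-g(x')\|\le\overline\gamma\,\|x-x'\|\quad\text{for all }x,x'.$$

For $g=g(x)\ne0$, the **Goldstein quotient** along the steepest descent ray is

$$\mu(\alpha):=\frac{f(x)-f(x-\alpha g)}{\alpha\|g\|^2}.$$

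The **Armijo condition** is $\mu(\alpha)\ge\mu'$, where $\mu'\in\,]0,1[$ is arbitrary but fixed. We put

$$\theta:=\frac{1-\mu'}{20},\qquad R:=10+\lceil4/\theta\rceil. \tag{2}$$

The letters $C,C_0,C_1$ denote positive constants depending only on $\mu'$. The value of $C$ may change between occurrences.

### 2.1 The `SLS` algorithm

A **word** is a finite sequence of positive numbers, and juxtaposition denotes concatenation. For $s\ge1$ let $s_\pm:=2s\pm2\sqrt{s^2-s}$. Then

$$s_-+s_+=s_-s_+=4s,\qquad 1<s_-\le2\le s_+\le4s. \tag{3}$$

Given an integer $\ell\ge1$, define the word $W(m,s)$ of **level** $m$ and **parameter** $s$ by

$$W(0,s):=(s),\qquad W(m,s):=W(m-1,s_-)\;W(m-1,s_+)\;W(m-\ell,1). \tag{4}$$

The third factor is omitted if $m<\ell$. The first two factors form the Chebyshev recursion, and the third is the damping block.

A **sweep** of level $m$ is the word $W(0,1)W(1,1)\cdots W(m,1)$, all of whose factors are formed with $\ell=\lceil\log(m+2)\rceil$. **Stage** $m$ consists of $R$ sweeps of level $m$. The **trial sequence** $h_0,h_1,\dots$ is the concatenation of the stages $0,1,2,\dots$. It depends only on $\mu'$.

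**Algorithm 1** Steepest descent with `SLS`

**Input:** $x^0$ (starting point)

**Tuning parameters:** $\mu'\in\,]0,1[$ (Armijo parameter), $\gamma_0>0$ (initial curvature estimate)

```
x = x⁰;  g = g(x);  γ = γ₀;  k = 0;
while g ≠ 0 do
    if k = 0, η₀ = ‖g‖; end                    ▷ a cycle begins
    τ = θ/γ;  α = τ h_k;                       ▷ first trial step
    while μ(α) < μ', α = α/2; end              ▷ function values only
    x⁺ = x − αg;  g⁺ = g(x⁺);
    if α < τ or ‖g⁺ − g‖ > γα‖g‖,
        γ = 2γ;  k = 0;                        ▷ doubling
    elseif α < τ h_k,  k = 0;                  ▷ cut
    elseif ‖g⁺‖ < η₀/2,  k = 0;                ▷ drop
    else  k = k + 1;
    end
    x = x⁺;  g = g⁺;
end while
```

A **cycle** begins with an iteration that has $k=0$ and ends with the next **doubling**, **cut**, or **drop**. Within a cycle $\tau$ is constant, and every step size except possibly the last equals $\tau h_k$.

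Enlarging $\overline\gamma$ if necessary, we assume that $\overline\gamma\ge\gamma_0$. We write $d:=\log(2\overline\gamma/\gamma_0)$.

### 2.2 Stability of the trial sequence

For a word $U$ and $\lambda\in[0,1]$, let $P[U]$ be the product of $1-h\lambda$ over the entries $h$ of $U$. A **subword** consists of consecutive entries. Subwords, prefixes and suffixes may be empty or the whole word. We call $W(m,s)$ **tame** if $s\le2$. Put

$$a_0:=\lambda,\qquad a_m:=4a_{m-1}(1-a_{m-1})\in[0,1].$$

**Lemma 1** *Let $\ell\ge1$, $s\ge1$, and $\lambda\in[0,1]$.*

*(i) We have $P[W(m,s)]=(1-sa_m)D_m$, where $D_m\in[0,1]$ does not depend on $s$. Hence $|P[W(m,s)]|\le sD_m$, and $|P[U]|\le1$ for tame words $U$.*

*(ii) For $i\ge0$ and $m\ge i+\ell$,*
$$\prod_{j=0}^i(1-a_j)\le\frac1{1+4^i\lambda},\qquad D_m\le(1+4^i\lambda)^{-2^{m-\ell-i}}.$$

*(iii) The entries of $W(m,s)$ lie in $[1,s4^m]$, and their sum lies in $[s4^m,(s+1)4^m]$. If $m\le2^\ell$, there are at most $3\cdot2^m$ entries.*

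*(iv) $W(m,s)$ is a concatenation of tame words of level less than $m$ and one further entry, called its **peak**. The entries other than the peak have sum at most $2\cdot4^m$.*

*Proof* (i) By (3), $(1-s_-a)(1-s_+a)=1-4sa(1-a)$. The formula follows by induction, with $D_0=1$ and

$$D_m=D_{m-1}^2\,(1-a_{m-\ell})D_{m-\ell}, \tag{5}$$

where the last two factors are omitted if $m<\ell$.

(ii) Denote the product by $F_i$, and put $F_{-1}=1$. Then $a_i=4^i\lambda F_{i-1}$ and $F_{i-1}\le1$, so

$$F_i\le\frac{F_{i-1}}{1+a_i}=\frac{F_{i-1}}{1+4^i\lambda F_{i-1}}\le\frac1{1+4^i\lambda}.$$

By (5), $D_{i+\ell}\le F_i$ and $D_m\le D_{m-1}^2$. This gives the second inequality.

(iii) The bounds for the entries and their sum follow by induction from (3) and (4). For the upper bound on the sum, note that $(4s+2)4^{m-1}+2\cdot4^{m-\ell}\le(s+1)4^m$. If $2^mb_m$ is the number of entries, then $b_0=1$, the $b_m$ are nondecreasing, and $b_m\le(1+2^{-\ell})b_{m-1}$. Hence $b_m<3$ for $m\le2^\ell$.

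(iv) The peak of $W(0,s)$ is its only entry, and the peak of $W(m,s)$ is that of its middle factor. The outer factors in (4) are tame, and by (iii) their entries have sum at most $5\cdot4^{m-1}$. Induction completes the proof. □

**Lemma 2** *Let $i\ge0$ be an integer, $0\le\lambda\le4^{-i}$, and $u:=\max(m-i,0)$. Then $|P[U]|\le s\,8^u$ for every prefix or suffix $U$ of $W(m,s)$, and $|P[U]|\le s\,64^u$ for every subword $U$.*

*Proof* Let $m\le i$. By Lemma 1, the peak has $|1-h\lambda|\le s$. Every other entry has $h\lambda\le2$, hence $|1-h\lambda|\le1$. This proves the claim in this case.

For $m>i$ we use induction, and put $b:=8^{u-1}$. The parameters of the factors in (4) have product at most $8s$. A factor contained completely in $U$ contributes at most its parameter to $|P[U]|$.

A prefix or suffix meets at most one factor incompletely, and does so in a prefix or suffix. Thus $|P[U]|\le8sb$. A general subword either lies in one factor, or meets at most two factors incompletely, in a suffix and a prefix. In both cases $|P[U]|\le8sb^2$. □

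For the trial sequence we write

$$P_{j,k}(\lambda):=\prod_{j\le t<k}(1-h_t\lambda),\qquad \|P\|_\infty:=\max_{0\le\lambda\le1}|P(\lambda)|.$$

Part (iii) of the next theorem is the key estimate. It bounds the accumulated effect of errors proportional to the step sizes. Up to a logarithmic factor, the bound is the sum of the steps, as if no step amplified an error.

**Theorem 1** *(i) Stages $0,\dots,m$ together have at most $12R\,2^m$ entries. These lie in $[1,4^m]$, and their sum lies in $[R4^m,4R4^m]$.*

*(ii) We have $\|P_{0,k}\|_\infty\le1$ for all $k$. If $h_k$ is not in stage $0$, then $h_k\lambda|P_{0,k}(\lambda)|\le\theta$ on $[0,1]$.*

*(iii) There is a constant $C_0\ge1$ such that, if $h_0,\dots,h_{k-1}$ lie in stages $0,\dots,M$, then*

$$\sum_{j<k}h_j\|P_{j+1,k}\|_\infty\le\Gamma_M:=C_0(M+1)^{26}\,4^M. \tag{6}$$

*Proof* (i) Sum the bounds of Lemma 1(iii).

(ii) Stage $0$ consists of ones, so let $h_k$ be in stage $m\ge1$, and put $z:=4^{m-1}\lambda$. The entries before $h_k$ form complete tame words, followed by a prefix $U$ of some $W(m',1)$ with $m'\le m$. By Lemma 1(i),(ii), the $R$ sweeps of stage $m-1$ contribute a factor of at most $(1+z)^{-R}$.

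If $z\le1/4$, Lemma 2 with $i=m$ gives $|P[U]|\le1$. Otherwise choose $i<m$ with $4^{-i-1}<\lambda\le4^{-i}$. Then

$$|P[U]|\le8^{m-i}\le64z^{3/2}\le(1+z)^{10}.$$

The last inequality holds at $z=1/4$, and for larger $z$ by comparing logarithmic derivatives. In both cases

$$|P_{0,k}(\lambda)|\le(1+z)^{10-R}\le\frac1{1+4z/\theta}.$$

Since $h_k\lambda\le4z$, both claims follow.

(iii) We cover $[0,1]$ by the intervals $I_i:=[4^{-i-1},4^{-i}]$ for $0\le i<M$ and $I_M:=[0,4^{-M}]$. It suffices to prove, for each $i$ and $k\ge1$, that

$$\sum_{j<k}h_j\max_{I_i}|P_{j+1,k}|\le C(M+1)^{25}4^M. \tag{7}$$

Put $\overline\ell:=\lceil\log(M+2)\rceil$ and $u:=3\overline\ell+5$. Start with the words $W(m,1)$ that make up stages $0,\dots,M$. Split every word of level at least $i+u$ by (4), until no such word remains. We call the resulting words **pieces**. A piece is **absorbing** if its level is at least $i+2\overline\ell+5$. The pieces have three properties on $I_i$.

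(a) *Every prefix or suffix of a piece has $|P|\le8^M$.* Splitting does not increase $s4^m$, so every piece $W(m,s)$ has $s4^m\le4^M$. Lemma 2 gives $|P|\le s8^m\le8^M$.

(b) *An absorbing piece has $|P|\le64^{-M}$.* Such a piece exists only if $i<M$, and then $1+4^i\lambda\ge5/4$. Lemma 1(ii) gives $D_m\le(4/5)^{32M}\le4^{-4M}$, while $s\le4^M$.

(c) *A piece that is not absorbing is one of the original words $W(m,1)$. A piece that is not tame is absorbing, and is directly preceded by a tame absorbing piece.* Splitting lowers the level by at most $\overline\ell$, which gives the first claim. A piece that is not tame must be a middle factor in (4). The factor to its left is tame and has the same level, so it is an absorbing piece too.

In particular, every complete piece has $|P|\le1$ and parameter at most $2\cdot4^{M-i}$.

Let $V$ be the piece containing $h_{k-1}$, and let $U$ be the last absorbing piece strictly before $V$. Call $j<k$ **early** if $h_j$ comes before $U$, and **late** otherwise. If $U$ does not exist, all $j<k$ are late.

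For early $j$, the word $(h_{j+1},\dots,h_{k-1})$ consists of a suffix of a piece, complete pieces including $U$, and a prefix of $V$. By (a) and (b), $|P_{j+1,k}|\le1$. By (i), the early indices contribute at most $4R4^M$ to (7).

The late entries lie in $U$, in $V$, and in pieces that are not absorbing. By (c), at most one of these pieces is not tame. If there is one, we set its peak aside. The remaining late entries have sum at most

$$\big(6+R(M+1)\big)4^{i+u}. \tag{8}$$

Indeed, by Lemma 1(iii),(iv), $U$ and $V$ contribute at most $3\cdot4^{i+u}$ each. The pieces that are not absorbing contribute at most $4^{i+u}$ in each of the $R(M+1)$ sweeps.

For late $j$, the word $(h_{j+1},\dots,h_{k-1})$ either lies in one piece, or consists of a suffix, complete tame pieces, and a prefix. In the latter case the suffix or the prefix belongs to a tame piece. Hence Lemma 2 gives

$$|P_{j+1,k}|\le4\cdot4^{M-i}\,64^u. \tag{9}$$

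The product of the bounds (8) and (9) is at most $C(M+1)\,256^u\,4^M$.

If $h_j$ is the peak set aside, then $h_j\le4^M$. By Lemma 1(iv), $(h_{j+1},\dots,h_{k-1})$ then consists of complete tame words and a prefix of a tame word of level less than $i+u$. So this index contributes at most $2\cdot8^u4^M$.

Finally, $256^u=2^{40}(2^{\overline\ell})^{24}\le C(M+1)^{24}$, which proves (7). □

## 3 Complexity results for `SLS`

We write $x^{t+1}=x^t-\alpha_tg^t$, where $g^t:=g(x^t)$, for iteration $t$ of Algorithm 1. The Armijo condition reads

$$f(x^t)-f(x^{t+1})\ge\mu'\alpha_t\|g^t\|^2. \tag{10}$$

### 3.1 Line search complexity

**Theorem 2** *Assume (L).*

*(i) The estimate $\gamma$ never exceeds $2\overline\gamma$, and there are at most $d$ doublings. Every step size satisfies $\alpha_t\ge\theta/(2\overline\gamma)$. Hence the efficiency criterion of Warth & Werner holds in the form*

$$\frac{f(x^t)-f(x^{t+1})}{\|g^t\|^2}\ge\frac{\mu'\theta}{2\overline\gamma}. \tag{11}$$

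*(ii) The first $K$ iterations use $K+1$ gradients and at most $2K+1+d^2$ function values.*

*Proof* (i) By (L), $\mu(\alpha)\ge1-\overline\gamma\alpha/2$. Thus a rejected trial step exceeds $2(1-\mu')/\overline\gamma$, and

$$\alpha_t\ge\min\{\tau,(1-\mu')/\overline\gamma\}.$$

If $\gamma\ge\overline\gamma$, this gives $\alpha_t\ge\tau$, and (L) excludes the other cause of a doubling. So $\gamma\le2\overline\gamma$ and $\tau\ge\theta/(2\overline\gamma)$. The claims now follow from (10).

(ii) Halvings occur only in the last iteration of a cycle. If this iteration is in stage $m$, their number is at most $2m+\log(\tau/\alpha_t)$, and the cycle has at least $Rm\ge2m$ iterations. The term $\log(\tau/\alpha_t)$ is positive only at a doubling, and then it is at most $d$. So there are at most $K+d^2$ halvings in total. □

### 3.2 Progress over consecutive cycles

Now let $f$ be twice continuously differentiable, with Hessian $G(x)$, and put

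$$\omega(r):=\sup\{\|G(x)-G(x')\| : \|x-x'\|\le r\}.$$

The next lemma shows that $\mathcal O((M+1)^22^M)$ iterations achieve the decrease that (10) guarantees for $4^M$ steps of size $\tau$. The idea is that, as long as $f$ decreases little, a cut forces the gradient to grow in directions of nonpositive curvature. This can happen only a few times.

**Lemma 3** *Let $\varepsilon>0$, let $M\ge0$ be an integer, and put $J:=(M+1)^2+1$. Consider $J$ consecutive complete cycles with the same $\tau$. Suppose that none ends with a doubling, none goes beyond stage $M$, and $\|g^t\|>\varepsilon$ in all their iterations. If*

$$\tau\,\Gamma_M\,\omega(2\varepsilon\tau4^M)\le\theta, \tag{12}$$

*then these cycles together decrease $f$ by at least $\mu'\varepsilon^2\tau4^M$.*

*Proof* Suppose that the decrease is smaller. Below, $t$ and $t'$ range over the iterations of these cycles. Put $r:=\varepsilon\tau4^M$.

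**Step 1: localization.** By (10), $\sum_t\alpha_t\|g^t\|^2<\varepsilon r$. Since there is no doubling, $\alpha_t\ge\tau$. Therefore

$$\sum_t\alpha_t\|g^t\|<r,\qquad \varepsilon<\|g^t\|<2^M\varepsilon. \tag{13}$$

All segments from $x^t$ to $x^t-2\alpha_tg^t$ thus lie within distance $2r$ of the first iterate of these cycles. Let $G$ be the Hessian at that iterate, and put $A:=\tau G$ and $\delta:=\omega(2r)$. Then

$$g^{t+1}=(I-\alpha_tG)g^t+e^t,\qquad\|e^t\|\le\delta\alpha_t\|g^t\|. \tag{14}$$

Since $\alpha_t\le\tau4^M\le\tau\Gamma_M$, (12) and (13) give

$$\delta\alpha_t\le\theta,\qquad\sum_t\|e^t\|\le\delta r\le\theta\varepsilon. \tag{15}$$

Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projections of $A$ for the eigenvalues in $]-\infty,0]$, $]0,1]$ and $]1,\infty[$, respectively. The matrix $I-\alpha_tG$ does not shorten vectors in the range of $\Pi_-$. By (14) and (15),

$$\|\Pi_-g^t\|\le\|\Pi_-g^{t'}\|+\theta\varepsilon\quad\text{for }t\le t'. \tag{16}$$

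Since there is no doubling, $\|g^{t+1}-g^t\|\le\gamma\alpha_t\|g^t\|$. By (14), $\|Gg^t\|\le(\gamma+\delta)\|g^t\|$. As $\tau\gamma=\theta$ and $\tau\delta\le\theta$, we obtain

$$\|\Pi_+g^t\|\le\|Ag^t\|\le2\theta\|g^t\|. \tag{17}$$

**Step 2: the effect of a cut.** We claim that if one of the first $J-1$ cycles ends with a cut in iteration $t$, then

$$\|\Pi_-g^{t+1}\|\ge34\|g^t\|. \tag{18}$$

Renumber the iterations of this cycle as $0,\dots,k$. Then $\alpha_j=\tau h_j$ for $j<k$, and $\tau\le\alpha_k<\tau h_k$. In particular, $h_k$ is not in stage $0$. Put

$$\eta:=\|g^k\|,\qquad\widehat\eta:=\max_{0\le j\le k}\|g^j\|.$$

No drop occurred earlier in the cycle, so $\|g^0\|\le2\eta$. For $j\le k$, (14) gives

$$\Pi_0g^j=P_{0,j}(A)\Pi_0g^0+\sum_{i<j}P_{i+1,j}(A)\Pi_0e^i, \tag{19}$$

where $\|e^i\|\le\delta\tau h_i\widehat\eta$. By Theorem 1(ii),(iii) and (12), $\|\Pi_0g^j\|\le2\eta+\theta\widehat\eta$. Adding the bounds (16) and (17), and using $\varepsilon<\eta$, we find

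$$\widehat\eta\le(3+\theta)\eta+3\theta\widehat\eta.$$

Since $\theta\le1/20$, this implies $\widehat\eta\le4\eta$.

Now multiply (19) for $j=k$ by $h_kA$, and use the identity $h_k\lambda P_{i+1,k}=P_{i+1,k}-P_{i+1,k+1}$. Theorem 1(ii), and (6) for both $k$ and $k+1$, give

$$\|\alpha_kG\,\Pi_0g^k\|\le\|h_kA\,\Pi_0g^k\|\le2\theta\eta+2\theta\widehat\eta\le10\theta\eta. \tag{20}$$

By (14) and (15), it follows that

$$\|\Pi_0g^{k+1}\|\le(1+11\theta)\eta\le2\eta. \tag{21}$$

Iteration $k+1$ still belongs to the $J$ cycles, so (17) applies to $g^{k+1}$ as well. From $\alpha_kG\Pi_+g^k=\Pi_+(g^k-g^{k+1}+e^k)$ we get

$$\alpha_k(\Pi_+g^k)^TG\,\Pi_+g^k\le2\theta\eta\,\big(3\theta\eta+2\theta\|g^{k+1}\|\big). \tag{22}$$

The trial step $2\alpha_k$ was rejected. By Taylor's theorem and (15),

$$20\theta=1-\mu'<1-\mu(2\alpha_k)\le\frac{\alpha_k(g^k)^TGg^k}{\eta^2}+\theta.$$

The component $\Pi_-g^k$ contributes a nonpositive amount to this quadratic form. Hence (20) and (22) yield

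$$20\theta<11\theta+6\theta^2+4\theta^2\|g^{k+1}\|/\eta.$$

Since $6\theta\le1$, this gives $\|g^{k+1}\|\ge2\eta/\theta\ge40\eta$. By (17) and (21),

$$\|\Pi_-g^{k+1}\|\ge(1-2\theta)\|g^{k+1}\|-2\eta\ge34\eta,$$

which proves (18).

**Step 3: counting.** We consider only the first $J-1$ cycles, in the original numbering. If cuts occur in iterations $t<t'$, then (18) and (16) give

$$\|\Pi_-g^{t'+1}\|\ge17\big(\|\Pi_-g^{t'}\|+\varepsilon\big)\ge17\|\Pi_-g^{t+1}\|.$$

After the first cut this norm exceeds $34\varepsilon$, and by (13) it stays below $2^M\varepsilon$. So there are at most $M$ cuts.

After a drop, the next cycle starts with less than half the initial gradient norm of the previous one. By (13), at most $M$ consecutive cycles end with a drop. Consequently $J-1\le M+(M+1)M<(M+1)^2$, a contradiction. □

**Theorem 3** *Assume (L), and let $f$ be twice continuously differentiable. There is a constant $C_1$, depending only on $\mu'$, with the following property. Let $\varepsilon,S>0$ satisfy*

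$$C_1\,S\,\omega(2\varepsilon S)\log^{26}(2+\overline\gamma S)\le1. \tag{23}$$

*Consider $K$ consecutive iterations, the first of which begins a cycle. Suppose that $\|g^t\|>\varepsilon$ in all of them, that together they decrease $f$ by at most $\Delta$, and that $d'$ of them end with a doubling. Then*

$$K\le C\sqrt{\overline\gamma S}\,\Big(1+\frac{\Delta}{\varepsilon^2S}\Big)\log^2(2+\overline\gamma S)+d'. \tag{24}$$

*Proof* If $\overline\gamma S\le1$, then (11) gives $K\le C\overline\gamma\Delta/\varepsilon^2$, which implies (24). So let $\overline\gamma S>1$.

An iteration with $\tau>S$ either ends with a doubling or has $\alpha_t>S$. By (10), there are at most $d'+\Delta/(\mu'\varepsilon^2S)$ such iterations.

Now fix one of the values $\tau\le S$ that occur, and choose $M\ge0$ with $\tau4^M\le S<\tau4^{M+1}$. Since $\tau\ge\theta/(2\overline\gamma)$, we have $M+1\le C\log(2+\overline\gamma S)$. Hence (23) implies (12) if $C_1$ is large enough. Put

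$$q:=\frac{\Delta}{\mu'\varepsilon^2\tau4^M}\le\frac{4\Delta}{\mu'\varepsilon^2S}.$$

The iterations with this $\tau$ form consecutive cycles. Only the last of them can be incomplete or end with a doubling. Call such a cycle **long** if it goes beyond stage $M$, and **short** otherwise.

Suppose that the last iteration of a long cycle is in stage $m+1$, where $m\ge M$. By Theorem 1(i) and (10), the cycle has at most $24R2^m$ iterations and decreases $f$ by at least $\mu'\varepsilon^2\tau R4^m$. Thus there are at most $q$ long cycles, with at most $24\cdot2^Mq$ iterations in total.

Leaving out the last cycle, the short cycles form at most $q+1$ runs of consecutive cycles. By Lemma 3, these runs contain at most $q$ disjoint groups of $J$ consecutive cycles. So there are at most $J(2q+1)+1$ short cycles, each with at most $12R2^M$ iterations.

Since $2^M\le\sqrt{S/\tau}$, the number of iterations with this $\tau$ is at most

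$$C\sqrt{S/\tau}\,\Big(1+\frac\Delta{\varepsilon^2S}\Big)\log^2(2+\overline\gamma S).$$

The values of $\tau$ form a geometric sequence with ratio $1/2$ and are at least $\theta/(2\overline\gamma)$. Summing over them proves (24). □

### 3.3 Complexity of the descent method

**Theorem 4** *Assume (L), with $\overline\gamma\ge\gamma_0$, and let $\Delta:=f(x^0)-\underline f>0$ and $\varepsilon>0$. Let $K$ be the number of iterations that Algorithm 1 needs to reach $\|g(x)\|\le\varepsilon$, and put $\Lambda:=\log(2+\overline\gamma\Delta/\varepsilon^2)$. Then:*

*(i) $K\le C\,\overline\gamma\Delta\,\varepsilon^{-2}$.*

*(ii) If $f$ is twice differentiable and $\|G(x)-G(x')\|\le H\|x-x'\|^\nu$ for all $x,x'$, with $H>0$ and $\nu\in\,]0,1]$, then*

$$K\le C\Lambda^{2+\frac{13}{1+\nu}}\left(\Delta\,\overline\gamma^{\frac12}H^{\frac1{2+2\nu}}\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}+\frac{\sqrt{\overline\gamma\Delta}}{\varepsilon}\right)+d. \tag{25}$$

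*In particular, $K=\mathcal O(\varepsilon^{-7/4}\log^9\varepsilon^{-1})$ for $\nu=1$.*

*(iii) Suppose that the hypothesis of (ii) holds with $\nu=1$, and that the Polyak–Łojasiewicz condition $\|g(x)\|^2\ge2\sigma(f(x)-\underline f)$ holds for some $\sigma>0$ and all $x$. Then, with $\kappa:=\overline\gamma/\sigma$,*

$$K\le C\log^9(2+\kappa)\Big(\sqrt\kappa\,\Lambda+\overline\gamma^{1/2}H^{1/4}\Delta^{1/8}\sigma^{-7/8}\Big)+d. \tag{26}$$

*In each case, $K+1$ gradients and at most $2K+1+d^2$ function values are used.*

*Proof* The evaluation counts are those of Theorem 2(ii).

(i) Sum (11) over $t<K$.

(ii) Choose

$$S:=\min\Big\{\Delta\varepsilon^{-2},\ \big(2C_1H\Lambda^{26}\varepsilon^\nu\big)^{-1/(1+\nu)}\Big\}.$$

Then $\log(2+\overline\gamma S)\le\Lambda$ and $\omega(2\varepsilon S)\le2H(\varepsilon S)^\nu$, so (23) holds. Since $\Delta/(\varepsilon^2S)\ge1$, Theorem 3 gives

$$K\le C\Lambda^2\,\overline\gamma^{1/2}\Delta\,\varepsilon^{-2}S^{-1/2}+d.$$

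Inserting the two candidates for $S$ proves (25).

(iii) By (L), $\|g(x)\|^2\le2\overline\gamma(f(x)-\underline f)$. In particular, $\kappa\ge1$.

We first bound the length of a cycle. By (10), iteration $t$ multiplies $f-\underline f$ by at most $\exp(-2\sigma\mu'\alpha_t)$. Suppose that a cycle with initial gradient norm $\eta_0$ enters stage $m+1$. No drop has occurred, so the gradient $g$ at that moment satisfies

$$\tfrac14\eta_0^2\le\|g\|^2\le\kappa\exp(-2\sigma\mu'\tau4^m)\,\eta_0^2.$$

Since $\tau\ge\theta/(2\overline\gamma)$, this gives $4^m\le C\kappa\log(2+\kappa)$. By Theorem 1(i), every cycle has at most $C\sqrt{\kappa\log(2+\kappa)}$ iterations.

Put $\Delta_j:=2^{-j}\Delta$ and $\varepsilon_j:=\sqrt{\sigma\Delta_j}$. Group together the iterations $t<K$ with $\Delta_j/2<f(x^t)-\underline f\le\Delta_j$. They are consecutive and have $\|g^t\|>\varepsilon_j$. Since $f(x^t)-\underline f>\varepsilon^2/(2\overline\gamma)$ for $t<K$, at most $C\Lambda$ groups are nonempty.

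After removing at most one partial cycle, group $j$ is empty or starts at the beginning of a cycle. The argument for (ii) then applies with $\Delta_j$ and $\varepsilon_j$ in place of $\Delta$ and $\varepsilon$. As $\overline\gamma\Delta_j/\varepsilon_j^2=\kappa$, the whole group has at most

$$C\log^9(2+\kappa)\Big(\sqrt\kappa+\overline\gamma^{1/2}H^{1/4}\Delta_j^{1/8}\sigma^{-7/8}\Big)+d_j$$

iterations, where $d_j$ is its number of doublings. Summing over $j$ proves (26). □

By the lower bound of Zhou [20] stated in the introduction, the exponent $7/4$ in (ii) is optimal among dimension-independent bounds for deterministic first-order methods, whatever directions they use.

## 4 Concluding remarks

The results concern worst-case complexity in exact arithmetic. The constants and the powers of the logarithms were not optimized, and no numerical tests were made.

`SLS` shares with `CLS` [14] the efficiency criterion and the use of function values only at trial points. However, it does not impose the sufficient descent condition $\mu(\alpha)|\mu(\alpha)-1|\ge\beta$ of [14], which rejects steps with $\mu(\alpha)$ close to 1 as too short. In our proof, such short steps damp the stiff components of the gradient and so make the later long steps acceptable.

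Two questions are left open. The first is whether the exponent $7/4$ can be attained when every step must satisfy that condition with a fixed $\beta$. The second is whether steepest descent can attain the exponent $5/3$, which is optimal when the third derivative is also Lipschitz continuous [4,20].
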